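# Sharp Bounds for Solving Lipschitz Equations with General Linear Information

Claude

*Autonomous unpublished manuscript*

AMS subject classifications: Primary 65H10; Secondary 65Y20, 41A46.

Key words and phrases: information operator, Lipschitz condition, nonlinear equations, covering, randomized algorithm.

**Abstract.** We seek a point $x^*$ with $|f(x^*)|\le\varepsilon$, where $f$ is a real function on a convex body $B\subset\mathbb R^m$ which has a zero and is $K$-Lipschitz in a norm with unit ball $U$. The information consists of adaptively chosen, arbitrary linear functionals.

For the unit cube and the infinity norm we show that the minimal number of functionals is exactly $\lceil K/(2\varepsilon)\rceil^m-1$. This closes the gap in a theorem of Sikorski. For every body, every norm and every $\varepsilon>0$ we prove that at least $V/9-1$ functionals are needed, where $V=(K/\varepsilon)^m\operatorname{Vol}(B)/\operatorname{Vol}(U)$. In the Euclidean case, for small $\varepsilon$, this exceeds the bound given by disjoint bump functions by a factor exponential in $m$. It follows that, for every norm and as the cardinality tends to infinity, nonadaptive function values attain the minimal error up to a factor $1+O(m^{-1}\log m)$.

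We also consider measurable randomized methods which succeed with probability at least $1/2$. For the cube and the infinity norm their minimal cardinality, plus one, is within an absolute constant factor of $\lceil K/(2\varepsilon)\rceil^m$. For every body and norm it is within a factor $O(m^3\log^2 2m)$ of $V$ as $\varepsilon\to0$.

## 0. Introduction.

Let $B\subset\mathbb R^m$ be a convex body. Suppose that $f:B\to\mathbb R$ has a zero and satisfies a Lipschitz condition with constant $K$ in a norm whose unit ball is $U$. We want to solve $f(x)=0$ under the residual criterion

$$(0.1)\qquad |f(x^*)|\le\varepsilon .$$

Let $n(\varepsilon)$ be the least number of adaptively chosen linear functionals of $f$ from which such a point $x^*$ can always be found. By the *cube case* we mean $B=[0,1]^m$ with the infinity norm.

Sukharev [14] studied this problem for $m=1$ and function values. Sikorski [12] treated the cube case for every $m$. He found the minimal error of $n$ function values when $n+1$ is an $m$th power, and he proved that arbitrary linear functionals are asymptotically no better. With $M=\lceil K/(2\varepsilon)\rceil$, his Theorems 3.1 and 4.1 give

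$$(0.2)\qquad (M-1)^m-1\le n(\varepsilon)\le M^m-1 .$$

For fixed $\varepsilon<K/2$ the two sides are exponentially far apart as $m$ grows. We improve this result in three ways.

First, the upper bound in (0.2) is always an equality, and we find the minimal error for every cardinality (Theorem 3.1). This requires only a short refinement of Sikorski's argument.

Second, we remove the restriction to the cube case. Put

$$(0.3)\qquad V(\varepsilon)=(K/\varepsilon)^m\operatorname{Vol}(B)/\operatorname{Vol}(U).$$

Our main result, Theorem 4.1, states that for every body, every norm and every $\varepsilon>0$,

$$(0.4)\qquad n(\varepsilon)+1\ge V(\varepsilon)/9 .$$

The cube case shows that $9$ cannot be replaced by a number less than $1$. For each individual norm, (0.4) is sharp up to a factor $O(m\log m)$ as $\varepsilon\to0$, by the covering theorem of Rogers [11].

For function values a volume bound of this kind is classical, since that problem reduces to covering $B$ by balls; see Sukharev [13], [15]. A linear functional, however, is not attached to any ball. The proof in [12] handles functionals by means of bumps with disjoint supports, so in another norm it counts the balls of a *packing*. Cubes tile space, but the packing density of Euclidean balls is at most $2^{-(0.599+o(1))m}$ by Kabatiansky and Levenshtein [5]. Thus disjoint bumps lose an exponential factor. We use heavily overlapping bumps whose shapes depend on the functionals. We know of no earlier bound of the form (0.4) for general linear information.

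Third, we allow randomization (Theorem 5.1). Let $n^{\rm ran}(\varepsilon)$ be the minimal cardinality of a measurable randomized method that achieves (0.1) with probability at least $1/2$ for every $f$. With an absolute constant $c>0$ we prove

$$(0.5)\qquad n^{\rm ran}(\varepsilon)+1\ge cM^m\ \text{ in the cube case},\qquad n^{\rm ran}(\varepsilon)+1\ge \frac{c\,V(\varepsilon)}{m^3\ln^2(2m)}\ \text{ in general}.$$

Heinrich [4] and Kunsch [8] obtained lower bounds for randomized linear information for linear problems. Recent results include those of Krieg, Novak and Ullrich [7] for linear problems on convex sets and of Krieg [6] for global optimization. These general theorems lose at least a constant factor in the error. For instance, the bound in [8] is $1/30$ times a Bernstein number. For Lipschitz classes such a loss in the error is an exponential loss in the cardinality.

Lower bounds for locating a large coordinate by adaptive measurements in Gaussian noise are given in [1] and [10]. Our noise must be bounded because of the Lipschitz condition, and we prove a corresponding result for bounded noise in Lemma 5.3.

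Section 1 contains the definitions and Section 2 three elementary lemmas. Section 3 settles the cube case, Section 4 deals with arbitrary norms, and Section 5 with randomized information. In Section 6 we state the consequences for the complexity. Section 7 contains extensions and open problems.

## 1. Basic definitions and formulation of the problem.

Let $\|\cdot\|$ be a norm on $\mathbb R^m$ with closed unit ball $U$. Balls and Lipschitz constants refer to this norm. Let $B$ be a compact convex set with nonempty interior, and let $X$ be the linear space of Lipschitz functions on $B$. For $K>0$ define

$$(1.1)\qquad G=\{f\in X:\operatorname{Lip}(f)\le K\},\qquad F=\{f\in G: f\text{ has a zero in }B\}.$$

We use the terminology of [12] and [16]. An *information operator* of cardinality $n\ge0$ is a mapping

$$(1.2)\qquad N_n(f)=(y_1,\dots,y_n),\qquad y_j=L_j(f;y_1,\dots,y_{j-1}),$$

where $L_j(\cdot\,;y_1,\dots,y_{j-1})$ is a linear functional on $X$ for every choice of $y_1,\dots,y_{j-1}$. The functionals need not be continuous. The operator is *nonadaptive* if they do not depend on the earlier values.

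An *algorithm* using $N_n$ is a mapping $\varphi:\mathbb R^n\to B$. An algorithm given only on $N_n(F)$ may be extended arbitrarily. Its error, the radius of $N_n$, and the $n$th minimal radius are

$$(1.3)\qquad e(\varphi)=\sup_{f\in F}|f(\varphi(N_n(f)))|,\qquad r(N_n)=\inf_\varphi e(\varphi),\qquad r_n=\inf_{N_n}r(N_n).$$

For $\varepsilon>0$, $n(\varepsilon)$ is the least $n$ for which some $N_n$ and $\varphi$ satisfy $e(\varphi)\le\varepsilon$.

A *randomized method* of cardinality $n$ is a family $(N_n^\omega,\varphi^\omega)$ indexed by a probability space. As in [6], we assume that $\varphi^\omega(y)$ and, for each fixed $g\in X$, the numbers $L_j^\omega(g;y_1,\dots,y_{j-1})$ are jointly measurable in $\omega$ and $y$. Here $y$ carries the Borel $\sigma$-algebra. The *success probability* of the method is

$$(1.4)\qquad \inf_{f\in F}\operatorname{Prob}\{|f(\varphi^\omega(N_n^\omega(f)))|\le\varepsilon\}.$$

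We write $n^{\rm ran}(\varepsilon)$ for the least cardinality of a method with success probability at least $1/2$.

## 2. Bounds on the Radius of Information.

The first lemma describes the algorithm $\varphi^*$ of [12] for a general covering.

**Lemma 2.1:** If $B$ is covered by closed balls of radius $\rho$ with centers $x_1,\dots,x_{n+1}\in B$, then some algorithm using $f(x_1),\dots,f(x_n)$ has error at most $K\rho$.

**Proof:** Return the first $x_j$, $j\le n$, with $|f(x_j)|\le K\rho$. If there is none, then the first $n$ balls contain no zero of $f$. The last ball therefore contains one, and we return $x_{n+1}$. □

For lower bounds we apply the information operator to a constant function, as in [12]. We treat evaluation at the output as one more functional.

**Lemma 2.2:** Let $r>0$. Suppose that any $n+1$ linear functionals on $X$ vanish simultaneously on some $h\in X$ with $\operatorname{Lip}(h)\le1$ and $\max_B h\ge r$. Then $r_n\ge Kr$.

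**Proof:** Fix $N_n$ and $\varphi$. Let $L_1,\dots,L_n$ be the functionals used for the constant function $Kr$, and let $x_0$ be the resulting output. Choose $h$ as in the hypothesis with

$$L_1(h)=\dots=L_n(h)=h(x_0)=0 .$$

After multiplying $h$ by a number in $(0,1]$ we have $\max_B h=r$. Then $f=K(r-h)$ belongs to $F$. By induction on $j$, it produces the same values $y_j$ as the constant function. The output for $f$ is thus $x_0$, and $f(x_0)=Kr$. □

We say that a finite set $Z\subset\mathbb R^m$ has *multiplicity at most $\ell$ at radius $r$* if no point of $\mathbb R^m$ lies in more than $\ell$ of the open balls of radius $r$ centered in $Z$. Define the tent functions

$$(2.1)\qquad t_{z,r}(x)=(r-\|x-z\|)_+ ,$$

where $a_+=\max(a,0)$.

**Lemma 2.3:** Let $Z$ have multiplicity at most $\ell$ at radius $r$. For each $z\in Z$ let $s_z:\mathbb R^m\to\mathbb R$ satisfy $\operatorname{Lip}(s_z)\le a$ and vanish wherever $\|x-z\|\ge r$. Then for all real coefficients $c_z$,

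$$\operatorname{Lip}\Big(\sum_{z\in Z}c_zs_z\Big)\le a\max_{S\subset Z,\ |S|\le\ell}\ \sum_{z\in S}|c_z| .$$

**Proof:** Each open ball meets a given segment in an interval. The endpoints of these intervals cut the segment into finitely many pieces. On each piece all but at most $\ell$ of the $s_z$ vanish identically, which gives the bound on that piece. The lengths of the pieces add up to the length of the segment. □

## 3. Optimality Results for the Cube.

In this section we find the minimal radius for every $n$. The change from [12] is that the tents are centered at the vertices of the subcubes instead of at their midpoints.

**Theorem 3.1:** In the cube case, for all $m\ge1$, $n\ge0$ and $\varepsilon>0$,

$$(3.1)\qquad r_n=\frac{K}{2\lfloor (n+1)^{1/m}\rfloor},\qquad n(\varepsilon)=\Big\lceil\frac K{2\varepsilon}\Big\rceil^m-1 .$$

Both values are attained by nonadaptive function evaluations.

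**Proof:** Let $M=\lfloor(n+1)^{1/m}\rfloor$ and $r=1/(2M)$. The cube is the union of $M^m\le n+1$ balls of radius $r$. Lemma 2.1 gives an algorithm with error at most $Kr$.

The set $Z=\{0,1/M,\dots,1\}^m$ has multiplicity one at radius $r$, and $|Z|=(M+1)^m>n+1$. Hence any $n+1$ linear functionals vanish on some $h=\sum_z c_zt_{z,r}$ whose coefficients are not all zero. Dividing by a coefficient of largest modulus, we may assume that $|c_z|\le1$ for all $z$ and that $c_{z_0}=1$ for some $z_0$. Then $h(z_0)=r$, and $\operatorname{Lip}(h)\le1$ by Lemma 2.3. Lemma 2.2 yields $r_n\ge Kr$.

Finally, $K/(2M)\le\varepsilon$ holds if and only if $n+1\ge\lceil K/(2\varepsilon)\rceil^m$. □

**Remark 3.1:** If $n+1$ is not an $m$th power, then $n\ge M^m$ and we can evaluate $f$ at the midpoints of all $M^m$ subcubes. Returning a midpoint with the smallest $|f|$ gives error at most $K/(2M)$. For such $n$, simple search is therefore exactly optimal, and it does not use $K$. □

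## 4. General Norms.

We now consider an arbitrary body and norm. Let $\theta(U)$ be the infimum of the densities of periodic coverings of $\mathbb R^m$ by translates of $U$. Rogers [11] proved that for $m\ge3$,

$$(4.1)\qquad \theta(U)\le m\ln m+m\ln\ln m+5m .$$

**Theorem 4.1:** For every convex body $B$, every norm and every $n\ge0$,

$$(4.2)\qquad r_n\ge K\left(\frac{\operatorname{Vol}(B)}{9(n+1)\operatorname{Vol}(U)}\right)^{1/m}.$$

Consequently $n(\varepsilon)+1\ge V(\varepsilon)/9$ for every $\varepsilon>0$. Conversely, for fixed $B$ and $U$ and as $\varepsilon\to0$, error at most $\varepsilon$ is attained with $(\theta(U)+o(1))V(\varepsilon)$ nonadaptive function evaluations.

The lower bound rests on the following lemma.

**Lemma 4.1:** Let $L_1,\dots,L_k$, $k\ge1$, be linear functionals on $X$, and let $r>0$ satisfy

$$(4.3)\qquad 9k\operatorname{Vol}(rU)\le\operatorname{Vol}(B).$$

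Then there is $h\in X$ with $\operatorname{Lip}(h)\le1$, $L_1(h)=\dots=L_k(h)=0$ and $\max_Bh\ge r$.

**Proof:** We work in the space $X_0$ of Lipschitz functions on $\mathbb R^m$ and put $\Lambda h=(L_j(h|_B))_{j\le k}$. Define

$$\gamma=(2(m+1)(m+2))^{-1/2},\qquad R=\frac r{1-\gamma},\qquad \delta=R-r=\gamma R .$$

Since $\gamma/(1-\gamma)\le1/(\sqrt2\,m)$, we have $(R/r)^m\le e^{1/\sqrt2}$. Thus (4.3) gives

$$(4.4)\qquad \frac{4k\operatorname{Vol}(RU)}{\operatorname{Vol}(B)}\le\frac{4e^{1/\sqrt2}}9<0.902<(0.95)^2 .$$

The choice of $\gamma$ also gives

$$(4.5)\qquad \int_{\mathbb R^m}t_{0,R}^2\,dx=R^2\operatorname{Vol}(RU)\int_0^1(1-u)^2mu^{m-1}du=4\delta^2\operatorname{Vol}(RU).$$

Consider the convex sets

$$W=\{w\in X_0:\operatorname{Lip}(w)\le1,\ \sup|w|\le\delta\},\qquad C_z=\{h\in X_0:\operatorname{Lip}(h)\le1,\ h(z)\ge r\}.$$

Suppose that the lemma is false, so that $0\notin\Lambda(C_z)$ for every $z\in B$. We first construct, at each $z$, a bump whose information differs from that of every element of $0.95\,W$. We then show by a rank argument that such bumps cannot exist at all points of $B$.

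Fix $z\in B$. By separation in the finite-dimensional space $\Lambda(X_0)$, there is a nonzero linear form on that space which is nonnegative on $\Lambda(C_z)$. Let $\lambda_z$ be its composition with $\Lambda$.

For $w\in W$ the functions $R\pm w$ lie in $C_z$, so $\lambda_z$ is bounded on $W$. By truncation, every element of $X_0$ agrees on $B$ with a multiple of an element of $W$. Hence $\lambda_z$ does not vanish identically on $W$. After multiplying by a positive number we have

$$(4.6)\qquad \lambda_z\ge0\ \text{ on }C_z,\qquad \sup_{w\in W}|\lambda_z(w)|=1 .$$

Since $W=-W$, we can choose $w_z\in W$ with $\lambda_z(w_z)\le-0.96$. Define

$$(4.7)\qquad s_z(x)=\big(r-\|x-z\|-w_z(x)\big)_+ .$$

The function $w_z+s_z=\max(w_z,\,r-\|\cdot-z\|)$ belongs to $C_z$. From (4.6) and (4.7) we get

$$(4.8)\qquad \lambda_z(s_z)\ge0.96,\qquad \operatorname{Lip}(s_z)\le2,\qquad 0\le s_z\le t_{z,R}.$$

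Now let $\tau>0$. By averaging, some translate of $\tau\mathbb Z^m$ meets $B$ in a set $Z$ with $|Z|\ge\tau^{-m}\operatorname{Vol}(B)$. Let $\ell$ be the multiplicity of $Z$ at radius $R$. The cells $z+\tau[0,1)^m$ are disjoint, and their common diameter $\tau'$ tends to zero with $\tau$. Comparing sums with integrals over these cells, and using (4.5), we obtain

$$(4.9)\qquad \begin{aligned}\tau^m\ell&\le\operatorname{Vol}((R+\tau')U)=\operatorname{Vol}(RU)+o(1),\\ \tau^m\sup_x\sum_{z\in Z}t_{z,R}(x)^2&\le\int t_{0,R+\tau'}^2\,dx=4\delta^2\operatorname{Vol}(RU)+o(1).\end{aligned}$$

Let $P$ be the orthogonal projection of $\mathbb R^Z$ onto the row space of the matrix with columns $\Lambda s_z$, $z\in Z$. Its trace is at most $k$, so $P_{z_0z_0}\le k/|Z|$ for some $z_0\in Z$. Put $c=Pe_{z_0}$, where $e_{z_0}$ is the unit coordinate vector, and let $w=\sum_zc_zs_z$. The vector $e_{z_0}-c$ lies in the kernel of the matrix. Therefore

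$$(4.10)\qquad \Lambda w=\Lambda s_{z_0},\qquad \sum_zc_z^2=P_{z_0z_0}\le\frac{k\tau^m}{\operatorname{Vol}(B)} .$$

Lemma 2.3, the Cauchy–Schwarz inequality and (4.8)–(4.10) give, as $\tau\to0$,

$$\operatorname{Lip}(w)^2\le4\ell\sum_zc_z^2\le\frac{4k\operatorname{Vol}(RU)}{\operatorname{Vol}(B)}+o(1),$$

$$\sup|w|^2\le\Big(\sum_zc_z^2\Big)\sup_x\sum_zt_{z,R}(x)^2\le\delta^2\,\frac{4k\operatorname{Vol}(RU)}{\operatorname{Vol}(B)}+o(1).$$

By (4.4), $w\in0.95\,W$ for small $\tau$. Since $\lambda_{z_0}$ factors through $\Lambda$, we arrive at

$$0.96\le\lambda_{z_0}(s_{z_0})=\lambda_{z_0}(w)\le0.95 ,$$

which is a contradiction. □

The use of a small diagonal entry of a projection is a classical device from the theory of widths of finite-dimensional balls; see [9]. The new step is (4.7). If one used ordinary tents and subtracted $w$ from one of them, the Lipschitz constant would increase, and the required rescaling would enter the volume to the $m$th power. Taking a maximum avoids this increase.

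**Proof of Theorem 4.1:** Lemma 4.1 with $k=n+1$ and Lemma 2.2 give (4.2). If the error is at most $\varepsilon$, then (4.2) implies $n+1\ge V(\varepsilon)/9$.

For the upper bound let $\rho=\varepsilon/K$. Take a periodic covering by translates of $U$, of density $\theta'$, and scale it by $\rho$. It has $(\theta'+o(1))V(\varepsilon)$ centers in $B$. Their balls cover every $x$ with $x+\rho U\subset B$.

Among the remaining points of $B$ choose a maximal set $Z_\rho$ with pairwise distances greater than $\rho$. The closed balls of radius $\rho$ about $Z_\rho$ cover these points. The balls of radius $\rho/2$ about $Z_\rho$ are disjoint and lie within distance $3\rho/2$ of $\partial B$. The volume of this neighborhood tends to zero, so

$$(4.11)\qquad |Z_\rho|=o(\rho^{-m}).$$

Apply Lemma 2.1 and let $\theta'$ approach $\theta(U)$. □

**Corollary 4.1:** Let $r_n^{\rm val}$ be the minimal radius of $n$ nonadaptive function evaluations. For every convex body and every norm,

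$$1\le\limsup_{n\to\infty}\frac{r_n^{\rm val}}{r_n}\le(9\theta(U))^{1/m}.$$

The right side is $1+O(m^{-1}\ln m)$ as $m\to\infty$, uniformly in the norm.

**Proof:** Fix $\theta'>\theta(U)$ and define $\varepsilon$ by $\theta'V(\varepsilon)=n+1$. For large $n$, Theorem 4.1 gives $r_n^{\rm val}\le\varepsilon$ and $r_n\ge(9\theta')^{-1/m}\varepsilon$. The last assertion follows from (4.1). □

## 5. Randomized Information Operators.

The functions constructed in Sections 3 and 4 depend on the functionals, so they cannot be used against a randomized method. In this section we construct distributions on $F$ instead.

**Theorem 5.1:** There are absolute constants $c,C>0$ with the following properties.

(i) In the cube case let $q=\lceil K/(2\varepsilon)\rceil^m$. A randomized method of cardinality $n<q$ has success probability at most

$$(5.1)\qquad C\,\frac{n+1}q\,\ln\frac{eq}{n+1}.$$

Moreover, $cq\le n^{\rm ran}(\varepsilon)+1\le q$ for all $m$ and $\varepsilon>0$.

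(ii) For every convex body, every norm and every $\varepsilon>0$,

$$(5.2)\qquad n^{\rm ran}(\varepsilon)+1\ge\frac{c\,V(\varepsilon)}{m^3\ln^2(2m)} .$$

For fixed $B$ and $U$, $n^{\rm ran}(\varepsilon)\le(\ln2+o(1))V(\varepsilon)$ as $\varepsilon\to0$.

We need four lemmas. By a *Borel operator* of cardinality $n$ on $\mathbb R^q$ we mean a mapping $T(\xi)=(y_1,\dots,y_n)$ with

$$(5.3)\qquad y_j=\langle a_j(y_1,\dots,y_{j-1}),\xi\rangle+b_j(y_1,\dots,y_{j-1}),$$

where the $a_j$ and $b_j$ are Borel functions. The first lemma is a form of the usual Fubini formula for adaptive information; compare [7, (3.8)].

**Lemma 5.1:** Let $n=q$, let $A(y)$ be the matrix with rows $a_j$, and let $Y=\{y:\det A(y)\ne0\}$. Then $T$ is a bijection of $T^{-1}(Y)$ onto $Y$ with a Borel inverse. It carries Lebesgue measure on $T^{-1}(Y)$ to the measure $|\det A(y)|^{-1}dy$ on $Y$.

**Proof:** The equation $T(\xi)=y$ is equivalent to $A(y)\xi+b(y)=y$. This proves the first assertion.

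For the second we use induction on $q$. The vector $a_1$ is constant, and if it is zero then $Y$ is empty. A fixed invertible affine change of $\xi$ multiplies the two measures in question by the same factor. We may thus assume that $y_1=\xi_1$, which settles $q=1$. For fixed $\xi_1$, the remaining equations define a Borel operator on $\mathbb R^{q-1}$ whose matrix has determinant $\det A(y)$. Apply the induction hypothesis and integrate over $\xi_1$. □

Next let $n<q$, and suppose that $a_1,\dots,a_n$ are linearly independent for every $y$. Let $P$ be the orthogonal projection onto their span. It is a function of $y$, and hence of $\xi$ through $y=T(\xi)$. Fix an index $i$ and put $H_s=\{\xi:\xi_i=s\}$. On the set $D=\{\xi:P_{ii}<1\}$ define

$$(5.4)\qquad v=\frac{e_i-Pe_i}{1-P_{ii}} .$$

Thus $v_i=1$, and $v$ is orthogonal to $a_1,\dots,a_n$.

**Lemma 5.2:** For all real $s,s'$, the mapping $\xi\mapsto\xi+(s'-s)v(\xi)$ is a bijection of $D\cap H_s$ onto $D\cap H_{s'}$. It preserves $T$ and the $(q-1)$-dimensional Lebesgue measure.

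**Proof:** For those $y\in\mathbb R^n$ for which $P_{ii}<1$, complete $a_1,\dots,a_n$ to a basis $a_1,\dots,a_{q-1}$ of $v^\perp$. This can be done in a Borel way, by choosing successively among the projections of $e_1,\dots,e_q$ onto $v^\perp$. For the other $y$ take the added vectors to be zero. With $b_j=0$ for $j>n$ we obtain a Borel operator $\tilde T$ of cardinality $q-1$ which extends $T$. By induction on $j$ in (5.3), $\tilde T$ is constant on each line $\xi+\mathbb Rv(\xi)$, $\xi\in D$.

Identify $H_s$ with $\mathbb R^{q-1}$. The restriction $\tilde T_s$ of $\tilde T$ to $H_s$ is a Borel operator. Its matrix $A(y)$ is obtained by deleting the $i$th coordinate of each $a_j$, so it does not depend on $s$.

Let $Y'\subset\mathbb R^{q-1}$ consist of the points whose first $n$ coordinates give $P_{ii}<1$. On $Y'$ the matrix $A(y)$ is nonsingular, since a kernel vector would give a multiple of $v$ with $i$th coordinate zero. By Lemma 5.1, $\tilde T_s$ maps $D\cap H_s$ bijectively onto $Y'$, and the image measure does not depend on $s$. The mapping in the lemma is $\tilde T_{s'}^{-1}\circ\tilde T_s$. □

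We now show that one exceptional coordinate is hard to find, even though it lies outside the range of all the others.

**Lemma 5.3:** Let $1\le n\le q$, $\kappa\ge1$ and $k=30\ln(eq/n)$. Let $\xi\in(-1,1)^q$ have independent coordinates with density $p(t)$ proportional to $(1-t^2)_+^k$. Let $\xi^{(i)}$ be $\xi$ with its $i$th coordinate replaced by $-\kappa$. Suppose that $T$ is a Borel operator of cardinality $n$, and that $S_1,\dots,S_q\subset\mathbb R^n$ are Borel sets such that no point belongs to more than $\ell$ of them. Then

$$(5.5)\qquad \sum_{i=1}^q\operatorname{Prob}\{T(\xi^{(i)})\in S_i\}\le2\ell+5000\,\kappa^2n\ln(eq/n).$$

**Proof:** The case $n=q$ is trivial, so let $n<q$. We may assume that $a_1,\dots,a_n$ are always linearly independent. Indeed, whenever $a_j$ lies in the span of the vectors already used, its value is known, and we measure instead the first coordinate vector outside that span. The old information is a Borel function of the new, and we replace the $S_i$ by their preimages.

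Write $\bar p(\xi)=\prod_jp(\xi_j)$ and $\psi(t)=(1-|t|)^{-2}$. If $|u|<1-|t|$, then

$$(1-(t+u)^2)(1-(t-u)^2)=((1-t)^2-u^2)((1+t)^2-u^2)\ge(1-t^2)^2(1-u^2\psi(t))^2 .$$

Consequently, for all $\xi\in(-1,1)^q$ and $u\in\mathbb R^q$,

$$(5.6)\qquad \sqrt{\bar p(\xi+u)\bar p(\xi-u)}\ge\bar p(\xi)\prod_j(1-u_j^2\psi(\xi_j))_+^k\ge\bar p(\xi)\Big(1-k\sum_ju_j^2\psi(\xi_j)\Big).$$

Fix $i$, and let $\pi_i$ be the $i$th probability in (5.5). Define

$$E_i=\{\xi\in\mathbb R^q:P_{ii}\le1/2,\ T(\xi)\notin S_i\},\qquad u(\xi)=-(\kappa+\xi_i)(v(\xi)-e_i)\quad\text{for }\xi\in E_i .$$

Membership in $E_i$ depends only on $T(\xi)$, so the mappings of Lemma 5.2 preserve $E_i$.

Let $\xi\in E_i\cap H_s$. The $i$th coordinate of $\xi\pm u(\xi)$ is $s$. The other coordinates of $\xi+u(\xi)$ are those of the image of $\xi$ in $H_{-\kappa}$. The other coordinates of $\xi-u(\xi)$ are those of its image in $H_{2s+\kappa}$. We apply Lemma 5.2 on each $H_s$ and integrate against $p(s)\,ds$. This gives

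$$(5.7)\qquad \int_{E_i}\bar p(\xi+u(\xi))\,d\xi=\operatorname{Prob}\{\xi^{(i)}\in E_i\}\le1-\pi_i,\qquad \int_{E_i}\bar p(\xi-u(\xi))\,d\xi\le1 .$$

On $E_i\cap(-1,1)^q$ we have $u_i=0$ and $|u_j|\le4\kappa|P_{ij}|$ for $j\ne i$. Put

$$\Delta_i=16\kappa^2k\sum_jP_{ij}^2\,\psi(\xi_j).$$

From (5.7), the Cauchy–Schwarz inequality and (5.6) we obtain

$$1-\frac{\pi_i}2\ge\sqrt{1-\pi_i}\ge\int_{E_i}\sqrt{\bar p(\xi+u)\bar p(\xi-u)}\,d\xi\ge\operatorname{Prob}\{\xi\in E_i\}-\mathbb E\Delta_i .$$

Since $P$ has trace $n$, at most $2n$ of its diagonal entries exceed $1/2$. Each $\xi$ therefore lies outside at most $\ell+2n$ of the sets $E_i$. Also $\sum_iP_{ij}^2=P_{jj}$. Summing over $i$ gives

$$(5.8)\qquad \sum_i\pi_i\le2\ell+4n+32\kappa^2k\;\mathbb E\sum_jP_{jj}\psi(\xi_j).$$

It remains to bound the last expectation. We have $\psi(t)\le4$ for $|t|\le1/2$, and $0\le P_{jj}\le1$. Hence, pointwise,

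$$\sum_jP_{jj}\psi(\xi_j)\le4n+\sum_{j:\,|\xi_j|>1/2}\psi(\xi_j).$$

Furthermore $\int_{-1}^1(1-t^2)^kdt\ge2/(k+1)$ and $\psi(t)(1-t^2)^k\le4(1-t^2)^{k-2}$. Thus

$$\int_{1/2<|t|<1}\psi(t)p(t)\,dt\le2(k+1)(3/4)^{k-2}\le e^{-k/8}\le n/q .$$

The middle inequality holds at $k=30$, and the ratio of its left side to its right side decreases for $k\ge30$. The expectation in (5.8) is therefore at most $5n$, and (5.5) follows. □

For general norms we need many balls with small multiplicity. The random periodic construction below follows the idea of Erdős and Rogers [3].

**Lemma 5.4:** Let $\mu=m\ln(6m^2)$ and $\ell=\lceil e^3(\mu+1)\rceil$, so that $\ell\le32\mu$. For every $r>0$ there is a finite set $Z\subset B$ of multiplicity at most $\ell$ at radius $r$ such that $|Z|\ge\mu\operatorname{Vol}(B)/\operatorname{Vol}(rU)$.

**Proof:** By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. After a linear change of variables we may therefore assume that $r=1$ and $\max_j|x_j|\le\|x\|\le\sum_j|x_j|$.

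Choose $J=\lceil\mu6^m/\operatorname{Vol}(U)\rceil$ independent uniform points in $[0,6)^m$. They are almost surely distinct. Extend them with period lattice $6\mathbb Z^m$ to a set $\Gamma$.

A fixed ball of radius $1+1/m$ contains at most one copy of each point. The number of points of $\Gamma$ in it is binomial with mean $\nu\le e(\mu+1)$. The probability that this number is at least $\ell$ is at most $\nu^\ell/\ell!\le e^{-\ell}$.

The grid $m^{-2}\mathbb Z^m$ has $e^\mu$ points modulo $6\mathbb Z^m$, and $e^{\mu-\ell}<1$. Hence there is a choice of $\Gamma$ for which every ball of radius $1+1/m$ centered on the grid contains fewer than $\ell$ points. Every $x$ is within distance $1/m$ of the grid, so the same holds for every ball of radius one. By averaging, some translate of $\Gamma$ has at least $J6^{-m}\operatorname{Vol}(B)$ points in $B$. These points form $Z$. □

**Proof of Theorem 5.1:** Both lower bounds follow one scheme. Let $Z=\{z_1,\dots,z_q\}\subset B$ have multiplicity at most $\ell$ at radius $r$. For positive constants $a,b$ define

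$$(5.9)\qquad f_\xi=K\Big(b+a\sum_{j=1}^q(1+\xi_j)\,t_{z_j,r}\Big).$$

We shall choose $a$, $b$ and $\kappa$ so that $Kb>\varepsilon$ and $f_{\xi^{(i)}}\in F$ for all $i$ and all $\xi\in(-1,1)^q$. Outside the open ball of radius $r$ about $z_i$ we have $f_{\xi^{(i)}}\ge Kb$. A successful output must therefore lie in that ball.

Take a randomized method of cardinality $n<q$ and append a zero functional. For fixed $\omega$, the information on $f_\xi$ is a Borel operator of cardinality $n+1$. Apply Lemma 5.3 with $S_i=\{y:\|\varphi^\omega(y)-z_i\|<r\}$ and average over $\omega$, as in Bakhvalov [2]. We find that the success probability is at most

$$(5.10)\qquad 2\ell/q+5000\,\kappa^2\alpha\ln(e/\alpha),\qquad \alpha=(n+1)/q .$$

(i) Let $M=\lceil K/(2\varepsilon)\rceil$. The case $M=1$ is trivial. Otherwise take

$$Z=\{0,\tfrac1{M-1},\dots,1\}^m,\qquad r=b=\frac1{2(M-1)},\qquad \ell=1,\qquad a=\frac12,\qquad \kappa=3 .$$

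Then $|Z|=M^m$ and $Kb>\varepsilon$. In $f_{\xi^{(i)}}/K$ the $i$th tent has coefficient $-1$, and the others have coefficients in $(0,1)$. By Lemma 2.3, $f_{\xi^{(i)}}$ is $K$-Lipschitz, and it vanishes at $z_i$. Now (5.10) gives (5.1). Since $\alpha\ln(e/\alpha)\to0$ as $\alpha\to0$, success probability $1/2$ requires $\alpha\ge c$. The upper bound follows from Theorem 3.1.

(ii) Write $V=V(\varepsilon)$. By decreasing $c$ we may assume that $V\ge700$. Put $r=(1+1/m)\varepsilon/K$, and take $Z$, $\mu$, $\ell$ from Lemma 5.4. Then $q=|Z|\ge\mu V/e$ and $2\ell/q\le1/4$. If $n\ge q$ there is nothing to prove. Otherwise let

$$\eta=\frac1{5m},\qquad b=(1-2\eta)r,\qquad a=\frac\eta{2\ell},\qquad \kappa=1+\frac{2\ell(1-\eta)}\eta\le320\,m\mu .$$

We have $Kb=(1-2/(5m))(1+1/m)\varepsilon>\varepsilon$. In $f_{\xi^{(i)}}/K$ the $i$th tent has coefficient $-(1-\eta)$, and the others have coefficients in $(0,\eta/\ell)$. Lemma 2.3 shows that $f_{\xi^{(i)}}$ is $K$-Lipschitz. Also

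$$f_{\xi^{(i)}}(z_i)\le K\big(b-(1-\eta)r+\eta r\big)=0 .$$

Since $q>\ell$, some point of $Z$ is at distance at least $r$ from $z_i$, and the function is positive there. As $B$ is convex, the function has a zero in $B$ and so belongs to $F$.

If the success probability is at least $1/2$, then (5.10) gives

$$\alpha\ln(e/\alpha)\ge(20000\,\kappa^2)^{-1}.$$

Since $\alpha\ln(e/\alpha)\le2\sqrt\alpha$ and $\mu\le3m\ln(2m)$, this first implies $\ln(e/\alpha)\le C'\ln(2m)$. Substituting back, we obtain

$$n+1=\alpha q\ge\frac{c'\mu V}{m^2\mu^2\ln(2m)}\ge\frac{c'V}{3m^3\ln^2(2m)},$$

where $c',C'>0$ are absolute constants. This proves (5.2).

For the upper bound let $\rho=\varepsilon/K$. Evaluate $f$ on the set $Z_\rho$ of (4.11) and at $\lceil V\ln2\rceil$ independent uniform points of $B$. Return a point with the smallest $|f|$. Let $z$ be a zero of $f$. If $z+\rho U\not\subset B$, then some point of $Z_\rho$ is within distance $\rho$ of $z$. Otherwise all the random points miss $z+\rho U$ with probability at most $(1-1/V)^{V\ln2}\le1/2$. □

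## 6. Complexity of the Problem.

Suppose that one functional evaluation costs $c_1$, that comparing a modulus with a given number costs unity, and that nonadaptive nodes are precomputed. Let $\operatorname{comp}(\varepsilon)$ be the minimal worst case cost of a deterministic solution of (0.1).

Every solution costs at least $c_1n(\varepsilon)$. The algorithm of Lemma 2.1 costs at most $c_1+1$ per node. Theorems 3.1 and 4.1 therefore give the following result.

**Theorem 6.1:** (i) In the cube case, for every $\varepsilon>0$,

$$c_1\big(\lceil K/(2\varepsilon)\rceil^m-1\big)\le\operatorname{comp}(\varepsilon)\le(c_1+1)\big(\lceil K/(2\varepsilon)\rceil^m-1\big).$$

(ii) For every convex body and every norm,

$$c_1\big(V(\varepsilon)/9-1\big)\le\operatorname{comp}(\varepsilon)\le(c_1+1)(\theta(U)+o(1))V(\varepsilon).$$

The lower bound holds for every $\varepsilon>0$, and the upper bound as $\varepsilon\to0$. □

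For example, take the unit cube with the Euclidean norm. Then $\operatorname{Vol}(U)\le(2\pi e/m)^{m/2}$, and hence

$$n(\varepsilon)+1\ge\frac19\left(\frac K\varepsilon\sqrt{\frac m{2\pi e}}\right)^m .$$

By (4.1) and Stirling's formula, $2\pi e$ cannot be replaced by a smaller constant in a bound of this form valid for all $m$ and $\varepsilon$.

## 7. Final Remarks.

The lower bounds apply to systems $g:B\to\mathbb R^p$, with the maximum norm on $\mathbb R^p$, by taking $g=(f,0,\dots,0)$. If one evaluation returns the whole vector $g(x)$, then the upper bounds apply too, through the function $\max_j|g_j|$ used in [12].

The lower bounds also hold for finding a point $x^*$ with $f(x^*)-\min f\le\varepsilon$ for $f\in G$. Indeed, every function used in their proofs has $\min f\le0$, and each failure exhibited there has $f(x^*)>\varepsilon$.

Lemma 4.1 has a consequence for uniform approximation as well. Apply it to the functionals that an information operator uses for the zero function. The functions $\pm Kh$ then have the same information. Hence deterministic approximation on $G$ from $n\ge1$ adaptive linear functionals has worst case uniform error at least $K(\operatorname{Vol}(B)/(9n\operatorname{Vol}(U)))^{1/m}$.

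We leave three problems open. Can the constant $9$ in Theorem 4.1 be replaced by $1$? Is there a norm for which linear functionals reduce the asymptotic cardinality below $\theta(U)V(\varepsilon)$? Can the factor $m^3\ln^2(2m)$ in (5.2) be replaced by an absolute constant, as it can in the cube case?
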